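# Adaptive estimation for varying coefficient models with many covariates

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G08, 62G20, 62J05

**Keywords:** Adaptive estimation; Fisher information; Increasing dimension; Local linear estimation; Varying coefficient models

## Abstract

Chen, Wang and Yao showed that a fixed number $d$ of varying coefficients can be estimated as accurately as by local likelihood with a known smooth error density. We construct an estimator that has this property for every deterministic linear contrast when $d\{(nh)^{-1}+h^4\}\to0$, where $h$ is the bandwidth. The errors are independent of the covariates and have a finite fourth moment. A finite variance is enough if $d$ grows slowly. The errors need not be symmetric or have a density. The covariates satisfy fourth moment and local regularity conditions, and it suffices that the coefficient functions have uniformly bounded third derivatives. For $h\asymp n^{-1/5}$ the result covers $d=o(n^{4/5})$. For normal covariates and a class of skewed errors, we show that no estimator extends this range over the coefficient functions covered by our theorem.

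## 1. Introduction

Varying coefficient models [12] let the effect of each covariate change with a scalar index $u$. Smoothing is needed in one direction only, so they are natural models for data with many covariates. The model is

$$y=\mathbf x^T\mathbf g(u)+\epsilon,\qquad \mathbf x\in\mathbb R^d,\quad \mathbf g=(g_1,\dots,g_d)^T,\tag{1.1}$$

where $\epsilon$ is independent of $(\mathbf x,u)$ and has an unknown distribution $F$ with mean zero and variance $\sigma^2\in(0,\infty)$. If $F$ has an absolutely continuous density $f$, let $\psi=-f'/f$ and $\mathcal I=\mathrm E\psi^2(\epsilon)$. Otherwise let $\mathcal I=\infty$.

The asymptotic variance of local linear least squares is proportional to $\sigma^2$ [8]. Adaptive estimation, which goes back to [2,4,22], replaces $\sigma^2$ by $1/\mathcal I\le\sigma^2$ without knowledge of $F$. Linton and Xiao [15] achieved this in nonparametric regression. Chen, Wang and Yao [5, Theorem 2.2] did so in (1.1), assuming that $d$ is fixed, that $\mathbf x$ is bounded, that $f$ has four bounded derivatives and that $(\log f)'''$ is bounded. More recently, Feng et al. [9] learned the best convex loss in linear regression. Young, Shah and Samworth [23] obtained adaptive local polynomial estimators in fixed dimension without assuming symmetric errors or independence from the covariates.

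Increasing dimension is difficult even for a fixed loss function. For M-estimators with $p$ parameters and $N$ observations, Portnoy [20] proved normality when $(p\log N)^{3/2}/N\to0$, and Mammen [16] gave an expansion under a comparable leverage condition. These results stop near $p=N^{2/3}$. In addition, the bias of the empirical distribution of the residuals can dominate its fluctuations once $p^2/N\to\infty$ [17]. When $p/N$ has a positive limit, M-estimators with Gaussian designs miss the information bound [1,7]. In (1.1) the relevant sample size is $N=nh$.

In this article we obtain the limit distribution of [5], for a new estimator, whenever

$$\delta_n:=d\{(nh)^{-1}+h^4\}\to0 .$$

For $h=O(n^{-1/5})$ this is the range $d=o(nh)$, with no logarithmic loss and no sparsity. The conditions on $\mathbf x$ and $\mathbf g$ are listed in the Appendix. The only further condition on $F$ is $\mathrm E\epsilon^4<\infty$, and it is not needed if $d=O\{(nh)^c\}$ for some $c<1/2$. We also prove that the range is sharp at $h\asymp n^{-1/5}$, using normal covariates and skewed errors. We know of no earlier adaptive limit theorem for (1.1) with an increasing number of non-sparse coefficient functions.

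Several ingredients are borrowed. Improving least squares by functions of the residuals follows Newey [18] and Im and Schmidt [13]. The score is fitted by the criterion of Cox [6], and trigonometric series were used for this purpose by Beran [2]. Centering the score with data from outside the smoothing window is also the principle of [23]. The new step is to give each residual its own centering and slope correction. These account for the noise of the preliminary fit to all orders, and they are estimated by a contraction in a version of the Fourier metric of [10].

Section 2 presents the estimator, its computation and its asymptotic distribution. Section 3 proves sharpness in two examples, and Section 4 discusses limitations. The conditions and proofs are in the Appendix.

## 2. New adaptive estimation

### 2.1. Introduction to the new method

Let $(\mathbf x_i,u_i,y_i)$, $1\le i\le n$, be a sample from (1.1), and fix $u_0$. The target is $\boldsymbol\theta=(\mathbf g(u_0)^T,\mathbf g'(u_0)^T)^T$. Put $\mathbf H=\mathrm{diag}(1,h)\otimes\mathbf I_d$, $\tau_i=(u_i-u_0)/h$, $K_i=K(\tau_i)/h$ and $\mathbf z_i=(1,\tau_i)^T\otimes\mathbf x_i$. Norms are Euclidean or operator norms. Our estimator is

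$$\mathbf H\hat{\boldsymbol\theta}=\hat{\mathbf G}^{-1}\frac1n\sum_{i=1}^nK_i\mathbf z_iy_i^*,\qquad \hat{\mathbf G}=\frac1n\sum_{i=1}^nK_i\mathbf z_i\mathbf z_i^T.\tag{2.1}$$

The choice $y_i^*=y_i$ would give least squares. We construct responses $y_i^*$ whose errors act like $\psi_*(\epsilon_i)$, where $\psi_*=\psi/\mathcal I$ if $\mathcal I<\infty$ and $\psi_*=0$ otherwise. The tuning constants are

$$J=\lceil\log(1/\delta_n)\rceil,\qquad\lambda=Jd/(nh).$$

We take $n$ so large that $J\ge1$ and $\lambda\le1/2$.

Divide the line into cells $[kh,(k+1)h)$. Let $\mathbf P$ be the orthogonal projection onto the vectors $(\mathbf x_i^T\mathbf p(u_i))_{i\le n}$ for which $\mathbf p:\mathbb R\to\mathbb R^d$ is quadratic on each cell. Let $\mathcal A=\{i:P_{ii}\le\lambda\}$ and $n_0=|\mathcal A|$, and write $\operatorname{ave}$ for an average over $i\in\mathcal A$. For $i\in\mathcal A$, the leave-one-out residual is

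$$r_i=y_i+\sum_jA_{ij}y_j,\qquad A_{ii}=0,\quad A_{ij}=-\frac{P_{ij}}{1-P_{ii}}\quad(j\ne i).$$

For a complex function $\chi$ on $[-J,J]$ with $\chi(0)=1$, define

$$\chi_i(t)=\chi(t)\prod_j\chi(A_{ij}t),\qquad Z_i(t;\chi)=e^{\mathrm itr_i}-\chi_i(t)(1+\mathrm itr_i).\tag{2.2}$$

If $\varphi$ is the characteristic function of $F$, then $\varphi_i$ is exactly the characteristic function of the noise in $r_i$. Thus, in the absence of approximation error, $Z_i(t;\varphi)$ and its derivative in $r_i$ both have mean zero. Section 2.2 gives an estimate $\hat\varphi$.

Let $\mathcal T=\{k/J:1\le k\le J^2\}$ and $\mathbf T(x)=(\cos tx,\sin tx)_{t\in\mathcal T}$. Let $\hat{\mathbf Z}_i$ list the real and imaginary parts of $Z_i(t;\hat\varphi)$, $t\in\mathcal T$, in the same order. Put $\hat{\boldsymbol\mu}=\operatorname{ave}\mathbf T'(r_i)$, and let $\hat{\boldsymbol\Sigma}$ be the empirical covariance matrix of the $\mathbf T(r_i)$. Define

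$$\hat{\boldsymbol\gamma}=\frac{(\hat{\boldsymbol\Sigma}+\mathbf I/J)^{-1}\hat{\boldsymbol\mu}}{\hat{\boldsymbol\mu}^T(\hat{\boldsymbol\Sigma}+\mathbf I/J)^{-1}\hat{\boldsymbol\mu}},\qquad y_i^*=\begin{cases}y_i+\hat{\boldsymbol\gamma}^T\hat{\mathbf Z}_i,&i\in\mathcal A,\\ y_i,&i\notin\mathcal A.\end{cases}\tag{2.3}$$

Undefined quantities are set to zero. Under our conditions they occur with probability tending to zero.

### 2.2. Computation: a fixed point algorithm

We estimate $\varphi$ by iterating on the equation $\operatorname{ave}Z_i(t;\chi)=0$. The grid below consists of the nonzero multiples of $1/(nJ)$ in $[-J,J]$.

**Algorithm 2.1.** Start from $\chi^{(0)}\equiv1$. Given $\chi^{(k)}$, perform two steps.

*Update step.* At each grid point $t$, compute $z=\chi^{(k)}(t)+\operatorname{ave}Z_i(t;\chi^{(k)})$ and set $\chi^{(k+1)}(t)=z/\max(1,|z|)$.

*Extension step.* Set $\chi^{(k+1)}(0)=1$. For any other $s\in[-J,J]$, round $s$ away from zero to a grid point $t$, and set
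$$\chi^{(k+1)}(s)=1+(s/t)^2\{\chi^{(k+1)}(t)-1\}.$$

Return $\hat\varphi=\chi^{(2k_n)}$, where $k_n=\lceil\log_2n\rceil$.

All iterates take values in the closed unit disc, and the number of operations is polynomial in $n$.

The next proposition describes the resulting responses for an arbitrary fixed design. Call a sequence $c_n$ *negligible* if $J^kc_n\to0$ for every $k$.

**Proposition 2.1.** *Let $\mathbf y=\mathbf m+\boldsymbol\epsilon$, where $\mathbf m\in\mathbb R^n$ is deterministic and the $\epsilon_i$ are independent with distribution $F$. Construct (2.3) from any deterministic orthogonal projection $\mathbf P$ and any deterministic $J\to\infty$ and $\lambda>0$. Put*

$$b_i=\frac{\{(\mathbf I-\mathbf P)\mathbf m\}_i}{1-P_{ii}},\qquad\beta=\operatorname{ave}b_i^2,\qquad\lambda_*=\begin{cases}0,&\mathrm E\epsilon^4<\infty,\\\lambda,&\text{otherwise.}\end{cases}$$

*Suppose that $\lambda+\beta+1/n_0$ is negligible. If $\mathbf w$ is deterministic and $\sum_{i\notin\mathcal A}w_i^2=o(\|\mathbf w\|^2)$, then*

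$$\sum_{i=1}^nw_i(y_i^*-m_i)=\sum_{i=1}^nw_i\psi_*(\epsilon_i)+o_p(\|\mathbf w\|)+O_p(J^{k_0}R_w),$$

*where $k_0$ is an absolute constant and*

$$R_w=n_0^{-1/2}\Big|\sum_{i\in\mathcal A}w_i\Big|+\sum_{i\in\mathcal A}|w_i|(b_i^2+\beta+\lambda_*).$$

When $\mathrm E\epsilon^4<\infty$, the remainder has no term $\lambda\sum|w_i|$. Such a term would restrict $d$ to about $(nh)^{1/2}$ at the usual bandwidth.

### 2.3. Asymptotic result

Let $q$ be the density of $u$, $\boldsymbol\Gamma(u)=\mathrm E(\mathbf x\mathbf x^T\mid u)$, $\mu_k=\int\tau^kK(\tau)\,d\tau$ and $\nu_k=\int\tau^kK^2(\tau)\,d\tau$. Put

$$\mathbf S=\mathrm{diag}(1,\mu_2)\otimes\boldsymbol\Gamma(u_0),\qquad\boldsymbol\Lambda=\mathrm{diag}(\nu_0,\nu_2)\otimes\boldsymbol\Gamma(u_0),\qquad a_n=(nh)^{-1/2}+h^2.$$

The conditional bias of local linear least squares is

$$\mathbf B_n=\hat{\mathbf G}^{-1}\frac1n\sum_{i=1}^nK_i\mathbf z_i\mathbf x_i^T\mathbf g(u_i)-\mathbf H\boldsymbol\theta .$$

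**Theorem 2.1.** *Under Conditions 1–6 of the Appendix,*
$$\|\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta)\|=O_p\{\sqrt d\,a_n+h^2\|\mathbf g''(u_0)\|\}.$$

In particular, $\mathbf H\hat{\boldsymbol\theta}$ is consistent in norm if the $g_j''(u_0)$ are uniformly bounded. Our main result gives adaptation in the same range of $d$.

**Theorem 2.2.** *Assume Conditions 1–6 of the Appendix. For every deterministic sequence of unit vectors $\mathbf a\in\mathbb R^{2d}$,*

$$\mathbf a^T\{\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta)-\mathbf B_n\}=\frac1{nq(u_0)}\sum_{i=1}^nK_i\,\mathbf a^T\mathbf S^{-1}\mathbf z_i\,\psi_*(\epsilon_i)+o_p(a_n).\tag{2.4}$$

*With $V_{\mathbf a}=\mathbf a^T\mathbf S^{-1}\boldsymbol\Lambda\mathbf S^{-1}\mathbf a/q(u_0)$ and $1/\infty=0$,*

$$\sqrt{nh/V_{\mathbf a}}\,\big[\mathbf a^T\{\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta)-\mathbf B_n\}+o_p(h^2)\big]\xrightarrow{D}N(0,1/\mathcal I).\tag{2.5}$$

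*If also $\|\mathbf g''(u_0)\|=O(1)$ and $\sup_{|u-u_0|\le h}\|\mathbf g''(u)-\mathbf g''(u_0)\|\to0$, then $\mathbf B_n$ may be replaced by $\frac12h^2\mu_2(\mathbf g''(u_0)^T,\mathbf 0^T)^T$.*

For fixed $d$, our conditions follow from those of [5], together with the continuity and invertibility of $\boldsymbol\Gamma$ used in their proof. The Cramér–Wold device then gives the limit in their Theorem 2.2, with the bias remainder written as $o_p(h^2)$. The sum in (2.4) is the leading term of the local likelihood estimator with known $f$ in fixed dimension; see (4.2) of [5]. The intercept function is included, although $F$ may be asymmetric.

## 3. Examples

### 3.1. Normal covariates and skewed errors

Let $u$ be uniform on $(0,1)$ and $u_0\in(0,1)$. Let $\mathbf x=(1,\tilde{\mathbf x}^T)^T$, where $\tilde{\mathbf x}\sim N(\mathbf 0,\mathbf I_{d-1})$ is independent of $u$. Take $h\asymp n^{-1/5}$ and a kernel satisfying Condition 1.

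Suppose that $f>0$, that $(\log f)''$ is bounded and continuous, that $\mathrm E\epsilon^4<\infty$, and that $\mathrm E\psi^3(\epsilon)\ne0$. An example is the centered logit of a $\mathrm{Beta}(1,2)$ variable $U$, for which $\psi(\epsilon)=3U-1$.

Let $\mathcal G_n$ consist of the twice continuously differentiable $\mathbf g$ such that $|g_1''|\le1$ and, for $j\ge2$, $|g_j'''|\le1$ and $g_j$ is constant on $[u_0-h,u_0+h]$. These functions satisfy Condition 6. Say that an estimator $T_n$ has *limiting variance* $v\in(0,\infty)$ if, along every sequence $\mathbf g\in\mathcal G_n$,

$$\sqrt{nh}\,\Big\{T_n-\int K(\tau)g_1(u_0+h\tau)\,d\tau\Big\}\xrightarrow{D}N(0,v).$$

The centering is $g_1(u_0)$ plus the usual smoothing bias.

**Theorem 3.1.** *In this setting the following hold.*

*(a) If $d=o(n^{4/5})$, the first coordinate of $\hat{\boldsymbol\theta}$ has limiting variance $\nu_0/\mathcal I$.*

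*(b) If $\limsup d/n^{4/5}>0$, every estimator with a limiting variance $v$ has $v>\nu_0/\mathcal I$. This includes estimators that use $F$ and the distribution of $(\mathbf x,u)$.*

### 3.2. Constant coefficients

Consider $\mathbf y=\mathbf X\boldsymbol\theta+\boldsymbol\epsilon$, with independent errors from $F$ and a deterministic $n\times d$ matrix $\mathbf X$ of rank $d$. Let $\mathbf P$ be the hat matrix. For $\mathbf a\ne\mathbf 0$, put

$$\mathbf w=\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf a,\qquad L_n=\sum_iw_i^2P_{ii}\big/\|\mathbf w\|^2 .$$

**Theorem 3.2.** *(a) Suppose that $\mathrm E\epsilon^4<\infty$, the first column of $\mathbf X$ consists of ones, the first entry of $\mathbf a$ is zero, and $\delta:=d/n+L_n\to0$. Use (2.3) with $J=\lceil\log(1/\delta)\rceil$ and $\lambda=\sqrt\delta$. Then $T=\mathbf w^T\mathbf y^*$ satisfies*

$$(T-\mathbf a^T\boldsymbol\theta)/\|\mathbf w\|\xrightarrow{D}N(0,1/\mathcal I)\quad\text{along every sequence }\boldsymbol\theta.\tag{3.1}$$

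*(b) Suppose that $F$ is not normal and $\mathcal I<\infty$. There is $c_F>0$ such that, for all $n$, $\mathbf X$, $\mathbf a$ and all estimators $T$,*

$$\sup_{\boldsymbol\theta}\mathrm E(T-\mathbf a^T\boldsymbol\theta)^2\ge\|\mathbf w\|^2(1/\mathcal I+c_FL_n).\tag{3.2}$$

*Moreover, an estimator satisfying (3.1) can exist only if $L_n\to0$.*

Thus, for slope contrasts with $d=o(n)$ and non-normal errors with finite information and fourth moment, the information bound is attainable in the sense of (3.1) exactly when $L_n\to0$. The criterion is the same whether or not $F$ is known.

## 4. Discussion

Theorem 2.2 extends adaptive local linear estimation from fixed $d$ to $d\{(nh)^{-1}+h^4\}\to0$. It concerns the estimator (2.1), and we make no claim about the kernel likelihood estimator of [5] in increasing dimension. We have not studied numerical performance.

Three questions remain. We do not know whether a finite variance suffices in the whole range of $d$. Sharpness in (1.1) is proved only for the bandwidths and distributions of Section 3.1. Finally, (2.2) uses a common error distribution, so covariate-dependent errors as in [23] would need another argument.

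## Appendix

The distribution $F$, the distribution of $u$, the kernel and $u_0$ are fixed. The dimension $d$, the function $\mathbf g$ and the conditional distribution of $\mathbf x$ may depend on $n$. Positive constants $c,C$ do not depend on $n$.

**Conditions.**

1. $K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.
2. The observations are independent copies from (1.1), and $\mathrm E\{(\mathbf v^T\mathbf x)^4\mid u\}\le C$ for all unit vectors $\mathbf v$.
3. Either $\mathrm E\epsilon^4<\infty$, or $d=O\{(nh)^c\}$ for some $c<1/2$.
4. The density $q$ is continuous and positive at $u_0$. Also $\lambda_{\min}\{\boldsymbol\Gamma(u_0)\}\ge c$, and $\sup_n\|\boldsymbol\Gamma(u)-\boldsymbol\Gamma(u_0)\|\to0$ as $u\to u_0$.
5. $\delta_n=d\{(nh)^{-1}+h^4\}\to0$.
6. On an interval containing the support of $u$, $\mathbf g$ is twice continuously differentiable and $\|\mathbf g''(u)-\mathbf g''(u')\|\le C(1+\sqrt d\,|u-u'|)$.

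Condition 6 holds if $\sup_{j,u}|g_j'''(u)|\le C$. It also holds if $\sup_u\|\mathbf g''(u)\|$ is bounded.

We use the following fact twice. If $(U_i,V_i)$ are independent copies of a centered, square integrable pair, then expanding the square gives

$$\mathrm E\Big|\sum_{i\ne j}c_{ij}U_iV_j\Big|^2\le2\,\mathrm E|U_1|^2\,\mathrm E|V_1|^2\sum_{i\ne j}c_{ij}^2.\tag{A.1}$$

**Proof of Proposition 2.1.** Sums over $i$ run over $\mathcal A$, and sums over $j$ run over $1,\dots,n$. The notation $x\lesssim y$ means $x\le CJ^ky$, where $k$ is absolute and $C$ depends only on $F$. Throughout, $n$ is large and $|t|\le J$. Put

$$e_i=\epsilon_i+\sum_jA_{ij}\epsilon_j,\qquad\rho=n_0^{-1/2}+\beta+\lambda_* .$$

Then $r_i=e_i+b_i$, and $\rho$ is negligible. Since $\sum_jP_{ij}^2=P_{ii}$ and $\|\mathbf P-\mathrm{diag}(\mathbf P)\|\le1$,

$$\sum_jA_{ij}^2\le2\lambda,\qquad\sum_iA_{ij}^2\le4,\qquad\|\mathbf A\|\le2.\tag{A.2}$$

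Hence $\mathrm Ee_i^2\le2\sigma^2$, $\mathrm E(r_i-\epsilon_i)^2\le2\lambda\sigma^2+b_i^2$, and $\mathrm E(\sum v_ie_i)^2\le9\sigma^2\|\mathbf v\|^2$ for real vectors $\mathbf v$. If $\mathrm E\epsilon^4<\infty$, then also $\mathrm Ee_i^4\le C$.

*Step 1: a variance inequality.* Suppose that $\mathrm E\epsilon^4<\infty$. Let $M_i$ be complex $C^2$ functions with $|M_i''|\le\kappa$, and let $L\in L^2(F)$. We claim that $W=\sum v_i\{M_i(e_i)-L(\epsilon_i)\}$ satisfies

$$\operatorname{var}W\le C\Big[\sum_iv_i^2\,\mathrm E|M_i(e_i)-L(\epsilon_i)|^2+\sum_j\mathrm E\Big|\sum_iv_iA_{ij}M_i'(e_i)\Big|^2+\kappa^2\lambda\|\mathbf v\|^2\Big].\tag{A.3}$$

The Efron–Stein inequality [21] states that $\operatorname{var}W\le\frac12\sum_j\mathrm E|W-W^{(j)}|^2$, where $W^{(j)}$ has $\epsilon_j$ replaced by an independent copy $\epsilon_j'$. The summand $i=j$ of $W-W^{(j)}$, if present, has second moment at most $4v_j^2\mathrm E|M_j(e_j)-L(\epsilon_j)|^2$.

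For $i\ne j$, let $e_i''$ be $e_i$ with $\epsilon_j$ replaced by a third independent copy $\epsilon_j''$. By Taylor expansion about $e_i''$, the remaining summands add up to

$$(\epsilon_j-\epsilon_j')\sum_iv_iA_{ij}M_i'(e_i'')$$

plus a remainder of modulus at most $\kappa\{(\epsilon_j-\epsilon_j'')^2+(\epsilon_j'-\epsilon_j'')^2\}\sum_i|v_i|A_{ij}^2$.

The vector $(e_i'')_{i\ne j}$ is distributed as $(e_i)_{i\ne j}$ and is independent of $(\epsilon_j,\epsilon_j')$. This gives the second term of (A.3). By Cauchy–Schwarz and (A.2), $\sum_j(\sum_i|v_i|A_{ij}^2)^2\le8\lambda\|\mathbf v\|^2$, which gives the third.

*Step 2: the correction with known $\varphi$.* Define

$$Q_i(x)=e^{\mathrm itx}-\varphi_i(t)(1+\mathrm itx),\qquad Q_0(x)=e^{\mathrm itx}-\varphi(t)(1+\mathrm itx).$$

Then $Z_i(t;\varphi)=Q_i(r_i)$. The variables $Q_i(e_i)$, $Q_i'(e_i)$, $Q_0(\epsilon_i)$ and $Q_0'(\epsilon_i)$ all have mean zero. Also

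$$|1-\varphi_i(t)|\le\sigma^2t^2,\qquad|\varphi_i(t)-\varphi(t)|\le\Big|\prod_j\varphi(A_{ij}t)-1\Big|\le\lambda\sigma^2t^2.\tag{A.4}$$

We show that

$$\mathrm E\Big|\sum v_i\{Q_i(r_i)-Q_0(\epsilon_i)\}\Big|\lesssim\sqrt\lambda\,\|\mathbf v\|+\Big(\sum v_i^2b_i^2\Big)^{1/2}+\sum|v_i|(b_i^2+\lambda_*).\tag{A.5}$$

First let $\mathrm E\epsilon^4<\infty$. By (A.4), both $M_i=Q_i$ and $M_i=Q_i'$ satisfy

$$|M_i(x)|\le\kappa(1+x^2),\qquad|M_i'(x)|\le\kappa(1+|x|),\qquad|M_i''(x)|\le\kappa,$$

with $\kappa=CJt^2$. Using (A.3) with $L=0$, and $\|\mathbf A\|\le2$ for its second term, we get

$$\mathrm E\Big|\sum v_iQ_i(e_i)\Big|^2+\mathrm E\Big|\sum v_iQ_i'(e_i)\Big|^2\lesssim t^4\|\mathbf v\|^2.\tag{A.6}$$

Now apply (A.3) with $M_i=Q_i$ and $L=Q_0$. The first term is $\lesssim\lambda\|\mathbf v\|^2$, by (A.4) and $|Q_0'|\le2J$. So is the second, by (A.6) with weights $v_iA_{ij}$ and by (A.2). Hence

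$$\mathrm E\Big|\sum v_i\{Q_i(e_i)-Q_0(\epsilon_i)\}\Big|^2\lesssim\lambda\|\mathbf v\|^2 .$$

Taylor expansion and (A.6) with weights $v_ib_i$ give

$$\Big\|\sum v_i\{Q_i(r_i)-Q_i(e_i)\}\Big\|_{L^2}\lesssim t^2\Big\{\Big(\sum v_i^2b_i^2\Big)^{1/2}+\sum|v_i|b_i^2\Big\}.\tag{A.7}$$

The last two bounds prove (A.5) in this case.

If $\mathrm E\epsilon^4=\infty$, write $Q_i(r_i)-Q_0(\epsilon_i)$ as $Q_0'(\epsilon_i)(\sum_jA_{ij}\epsilon_j+b_i)$ plus a remainder. By (A.4) and $|Q_0''|\le J^2$, the remainder has expected modulus $\lesssim\lambda+b_i^2$. By (A.1), the weighted sum of the leading terms has second moment $\lesssim\lambda\|\mathbf v\|^2+\sum v_i^2b_i^2$. So (A.5) holds again.

Put $\bar Z(t)=\operatorname{ave}Q_i(r_i)$. Taking $v_i=1/n_0$ in (A.5)–(A.7) yields

$$\mathrm E|\bar Z(t)|\lesssim\rho,\qquad\text{and}\qquad\|\bar Z(t)\|_{L^2}\lesssim t^2\rho\quad\text{if }\mathrm E\epsilon^4<\infty.\tag{A.8}$$

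*Step 3: the algorithm.* The event

$$\mathcal E=\{\operatorname{ave}r_i^2\le J^2,\ |\operatorname{ave}r_i|\le1/(8J)\}$$

has probability tending to one, by the moment bounds after (A.2). Define $\|X\|_{\mathcal E}=(\mathrm E|X|^21_{\mathcal E})^{1/2}$ and

$$\Delta_k=\chi^{(k)}-\varphi,\qquad D_k=\sup_{0<|t|\le J}\|\Delta_k(t)\|_{\mathcal E}/t^2 .$$

Note that $D_0\le\sigma^2/2$. We have $\chi_i^{(k)}-\varphi_i=\Delta_k+s_{ik}$, where

$$s_{ik}(t)=\Delta_k(t)\Big\{\prod_j\varphi(A_{ij}t)-1\Big\}+\chi^{(k)}(t)\Big\{\prod_j\chi^{(k)}(A_{ij}t)-\prod_j\varphi(A_{ij}t)\Big\}.$$

All factors lie in the unit disc, so the difference of products has modulus at most $\sum_j|\Delta_k(A_{ij}t)|$. Minkowski's inequality, (A.2) and (A.4) give

$$\|s_{ik}(t)\|_{\mathcal E}\lesssim\lambda t^2D_k.\tag{A.9}$$

Projection onto the disc does not increase the distance to $\varphi(t)$. Thus, at a grid point,

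$$|\Delta_{k+1}(t)|\le\big|\bar Z(t)-\mathrm it\Delta_k(t)\operatorname{ave}r_i-\operatorname{ave}\{s_{ik}(t)(1+\mathrm itr_i)\}\big|.$$

On $\mathcal E$ this implies

$$|\Delta_{k+1}(t)|\le|\bar Z(t)|+\tfrac18|\Delta_k(t)|+2J^2\{\operatorname{ave}|s_{ik}(t)|^2\}^{1/2}.\tag{A.10}$$

For the extension step, let

$$U(s)=\frac{\varphi(s)-1}{s^2}=-\int_0^1(1-x)\,\mathrm E(\epsilon^2e^{\mathrm isx\epsilon})\,dx .$$

If $s$ is rounded to $t$, then $\Delta_{k+1}(s)/s^2=\Delta_{k+1}(t)/t^2+U(t)-U(s)$, and $|U(t)-U(s)|\le\min(\sigma^2,\mathrm E|\epsilon|^3/n)$. Since $\lambda$ is negligible, (A.9) and (A.10) give

$$D_{k+1}\le\tfrac12D_k+\sup_{0<|t|\le J}\|\bar Z(t)\|_{\mathcal E}/t^2+\min(\sigma^2,\mathrm E|\epsilon|^3/n).$$

If $\mathrm E\epsilon^4<\infty$, then (A.8) shows that $D_k\lesssim\rho$ for $k\ge k_n$. Otherwise, the bound $|Q_i(x)|\le CJt^2(1+x^2)$, which uses only (A.4), gives $|\bar Z(t)|\lesssim t^2$ on $\mathcal E$ and hence $D_k\lesssim1$. In both cases $\lambda D_k\lesssim\lambda\rho+\lambda_*$ for $k\ge k_n$.

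Now take expectations on $\mathcal E$ in (A.10), and iterate from $k_n$ to $2k_n$, using $|\Delta_{k_n}|\le2$ and (A.8). With $\Delta=\Delta_{2k_n}$ and $s_i=s_{i,2k_n}$, we obtain, for $t\in\mathcal T$,

$$\mathrm E|\Delta(t)|1_{\mathcal E}\lesssim\rho,\qquad\|s_i(t)\|_{\mathcal E}\lesssim\lambda\rho+\lambda_*.\tag{A.11}$$

*Step 4: the coefficients.* Let $\boldsymbol\mu=\mathrm E\mathbf T'(\epsilon)$ and $\boldsymbol\Sigma=\operatorname{cov}\mathbf T(\epsilon)$. Define $\boldsymbol\gamma$ as in (2.3) with these quantities. Its denominator is

$$\mathcal I_J=\sup_{\boldsymbol\alpha}\{2\boldsymbol\alpha^T\boldsymbol\mu-\boldsymbol\alpha^T\boldsymbol\Sigma\boldsymbol\alpha-\|\boldsymbol\alpha\|^2/J\}.$$

Let $\mathcal I_*$ be the supremum of $2\mathrm Ep'(\epsilon)-\operatorname{var}p(\epsilon)$ over real trigonometric polynomials $p$ with arbitrary real frequencies. Rounding the frequencies of a fixed $p$ to $\mathcal T$ shows that $\liminf\mathcal I_J\ge\mathcal I_*$.

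We next show that $\mathcal I_*\ge\mathcal I$. If $\mathcal I_*<\infty$, rescaling $p$ gives $(\mathrm Ep')^2\le\mathcal I_*\mathrm Ep^2$. By the Riesz theorem, some $\psi_0$ with $\mathrm E\psi_0^2\le\mathcal I_*$ satisfies $\mathrm Ep'=\mathrm Ep\psi_0$ for all $p$. By uniqueness of Fourier transforms, the distributional derivative of the measure $dF$ is the finite measure $-\psi_0\,dF$. So $F$ has a density $f$, and $f'=-\psi_0f$ is integrable. Therefore $\mathcal I=\mathrm E\psi_0^2\le\mathcal I_*$.

The function $p_J=\boldsymbol\gamma^T\{\mathbf T-\mathrm E\mathbf T(\epsilon)\}$ has $\mathrm Ep_J=0$, $\mathrm Ep_J'=1$ and $\mathrm Ep_J^2\le1/\mathcal I_J$. If $\mathcal I<\infty$, integration by parts gives $\mathrm Ep_J\psi=1$. Whether or not $\mathcal I$ is finite, it follows that

$$\mathrm E(p_J-\psi_*)^2=\mathrm Ep_J^2-1/\mathcal I\to0.\tag{A.12}$$

The entries of $\mathbf T$, $\mathbf T\mathbf T^T$ and $\mathbf T'$ are bounded by $J$ and are $2J^2$-Lipschitz. So each entry of $\hat{\boldsymbol\mu}-\boldsymbol\mu$ and $\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma$ has expected modulus $\lesssim(1/n_0+\lambda+\beta)^{1/2}$. The inverses in (2.3) have norm at most $J$, and $\liminf\mathcal I_J>0$. Hence $\|\boldsymbol\gamma\|\lesssim1$, and $J^k\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|=o_p(1)$ for every $k$.

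*Step 5: conclusion.* Let $\mathbf Z_i^0=\mathbf T(\epsilon_i)-\mathrm E\mathbf T(\epsilon)-\epsilon_i\boldsymbol\mu$. This vector lists the real and imaginary parts of $Q_0(\epsilon_i)$. In complex form, the $t$th component of $\sum w_i(\hat{\mathbf Z}_i-\mathbf Z_i^0)$ is

$$\sum w_i\{Q_i(r_i)-Q_0(\epsilon_i)\}-\Delta(t)\sum w_i(1+\mathrm itr_i)-\sum w_is_i(t)(1+\mathrm itr_i).$$

Use (A.5), (A.11), $\sum w_ie_i=O_p(\|\mathbf w\|)$ and $\sum w_i^2b_i^2\le\|\mathbf w\|R_w$. They show that the sum of the moduli over $t\in\mathcal T$ is bounded in probability by a fixed power of $J$ times

$$\sqrt\lambda\|\mathbf w\|+(\|\mathbf w\|R_w)^{1/2}+R_w+\rho\Big(\Big|\sum w_i\Big|+\|\mathbf w\|+\sum|w_ib_i|\Big)+(\lambda\rho+\lambda_*)\sum|w_i|(1+|b_i|).$$

We have $\rho|\sum w_i|\le R_w$, $\rho\sum|w_i|\le\|\mathbf w\|+R_w$, $\lambda\rho+\lambda_*\le2\rho$ and $\rho|b_i|\le\rho^2+b_i^2$. So the last display is at most

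$$C\{(\sqrt\lambda+\rho)\|\mathbf w\|+(\|\mathbf w\|R_w)^{1/2}+R_w\}.$$

Also $J^k(\|\mathbf w\|R_w)^{1/2}\le\|\mathbf w\|/J+J^{2k+1}R_w$ and $\mathrm E\|\sum w_i\mathbf Z_i^0\|\lesssim\|\mathbf w\|$. With Step 4, we conclude that

$$\sum w_i\hat{\boldsymbol\gamma}^T\hat{\mathbf Z}_i=\sum w_i\boldsymbol\gamma^T\mathbf Z_i^0+o_p(\|\mathbf w\|)+O_p(J^{k_0}R_w).$$

Finally, $\epsilon_i+\boldsymbol\gamma^T\mathbf Z_i^0=p_J(\epsilon_i)$. The proposition follows from (A.12) and $\sum_{i\notin\mathcal A}w_i^2=o(\|\mathbf w\|^2)$. □

We now return to model (1.1). Put $N=nh$ and $\mathbf G=q(u_0)\mathbf S$. For a deterministic unit vector $\mathbf a$, let

$$w_i=n^{-1}K_i\mathbf z_i^T\hat{\mathbf G}^{-1}\mathbf a,\qquad w_i^0=n^{-1}K_i\mathbf z_i^T\mathbf G^{-1}\mathbf a .$$

The eigenvalues of $\mathbf G$ and the numbers $V_{\mathbf a}$ are bounded away from zero and infinity.

**Lemma A.1.** *Under Conditions 1–6, $\lambda_{\min}(\hat{\mathbf G})\ge c$ with probability tending to one,*

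$$\|\mathbf w-\mathbf w^0\|=o_p(N^{-1/2}),\qquad\sum_i(w_i^0)^4=O_p(N^{-3}),\qquad N\|\mathbf w^0\|^2=V_{\mathbf a}+o_p(1),\tag{A.13}$$

*and (2.4) holds.*

**Proof.** We use Theorem 3.1 of Oliveira [19]. Suppose that $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^p$ are independent and identically distributed, and that $\mathrm E(\mathbf v^T\mathbf X_1)^4\le\kappa\{\mathrm E(\mathbf v^T\mathbf X_1)^2\}^2<\infty$ for all $\mathbf v$. Then, with probability at least $1-\alpha$ and an absolute constant $C$,

$$\frac1n\sum_i\mathbf X_i\mathbf X_i^T\succeq\Big[1-C\sqrt{\kappa\{p+2\log(2/\alpha)\}/n}\Big]\mathrm E\mathbf X_1\mathbf X_1^T .$$

*The weights.* Condition 4 gives $\|\mathrm E\hat{\mathbf G}-\mathbf G\|\to0$. For unit $\mathbf v$ and $k=2,4$, Condition 2 gives $\mathrm EK_i^k(\mathbf v^T\mathbf z_i)^4\le Ch^{1-k}$. Oliveira's theorem, with $\mathbf X_i=K_i^{1/2}\mathbf z_i$ and $\kappa=C/h$, proves the eigenvalue bound, since $d/N\to0$.

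For deterministic unit $\mathbf v$,
$$\mathrm E\|(\hat{\mathbf G}-\mathrm E\hat{\mathbf G})\mathbf v\|^2\le n^{-1}\mathrm EK_i^2\|\mathbf z_i\|^2(\mathbf z_i^T\mathbf v)^2\le Cd/N.$$

Using $K_i\le C/h$, we deduce

$$\|\mathbf w-\mathbf w^0\|^2\le\frac{C\|(\hat{\mathbf G}-\mathbf G)\mathbf G^{-1}\mathbf a\|^2}{N\lambda_{\min}(\hat{\mathbf G})}=o_p(N^{-1}).$$

Moreover $\mathrm E\sum(w_i^0)^4\le CN^{-3}$. The variable $N\|\mathbf w^0\|^2$ has mean $V_{\mathbf a}+o(1)$ and variance $O(1/N)$. This proves (A.13). Only $O_p(N)$ weights are nonzero, so $\sum|w_i|=O_p(1)$.

*The leverages.* The matrix $\mathbf P$ has one block of trace at most $3d$ for each cell. So each cell contains at most $3d/\lambda=3N/J$ indices outside $\mathcal A$. A fixed bounded neighborhood of $u_0$ meets $O(1/h)$ cells and contains at least $2cn$ observations with probability tending to one. Hence $n_0\ge cn$ with probability tending to one.

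The window $[u_0-h,u_0+h]$ meets at most three cells. Cauchy–Schwarz and (A.13) therefore give $\sum_{i\notin\mathcal A}w_i^2=o_p(1/N)$.

*The approximation errors.* Let $m_i=\mathbf x_i^T\mathbf g(u_i)$ and $\kappa_n=h^4+dh^6$. On each cell let $\mathbf p$ be a quadratic Taylor polynomial of $\mathbf g$, and put $U_i=\mathbf x_i^T\{\mathbf g(u_i)-\mathbf p(u_i)\}$. Conditions 2 and 6 give $\mathrm E(U_i^4\mid u_i)\le C\kappa_n^2$. Since $(\mathbf I-\mathbf P)\mathbf m=(\mathbf I-\mathbf P)\mathbf U$, we have $\beta\le4\|\mathbf U\|^2/n_0=O_p(\kappa_n)$.

Fix one of the cells that meet the window. Let $\mathcal C$ be its set of indices, and put $\tilde{\mathbf z}_i=(1,\tau_i,\tau_i^2)^T\otimes\mathbf x_i$. Oliveira's theorem, applied to $h^{-1/2}1_{\{i\in\mathcal C\}}\tilde{\mathbf z}_i$, shows that $\sum_{\mathcal C}\tilde{\mathbf z}_i\tilde{\mathbf z}_i^T\succeq cN\mathbf I$ with probability tending to one. On this event, deleting one index $i\in\mathcal A$ leaves a Gram matrix that is at least $(1-P_{ii})cN\mathbf I\succeq cN\mathbf I/2$.

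Let $\mathbf c_{(i)}$ be the minimum norm least squares coefficient of $U_l$ on $\tilde{\mathbf z}_l$ over $l\in\mathcal C\setminus\{i\}$. It is independent of observation $i$. On the event above, $b_i=U_i-\tilde{\mathbf z}_i^T\mathbf c_{(i)}$ for $i\in\mathcal A\cap\mathcal C$.

For a fixed $M$, restrict further to the event $\sum_{\mathcal C}U_l^2\le MN\kappa_n$, which fails with probability at most $C/M$. Then $\|\mathbf c_{(i)}\|^2\le2M\kappa_n/c$ for all $i\in\mathcal A\cap\mathcal C$, and so

$$\sum_{\mathcal A\cap\mathcal C}b_i^4\le8\sum_{\mathcal C}\Big[U_i^4+(\tilde{\mathbf z}_i^T\mathbf c_{(i)})^4\,1\{\|\mathbf c_{(i)}\|^2\le2M\kappa_n/c\}\Big].$$

By independence and Condition 2, the right side has expectation at most $C(1+M^2)N\kappa_n^2$. Thus the left side is $O_p(N\kappa_n^2)$. Cauchy–Schwarz gives $\sum_{\mathcal A}|w_i|b_i^2=O_p(\kappa_n)$.

*The expansion.* We have shown that $R_w=O_p(n^{-1/2}+\kappa_n+\lambda_*)$. The sequences

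$$\lambda\le J\delta_n,\qquad h\le\delta_n^{1/4},\qquad\kappa_n/h^2\le\delta_n^{1/2}+\delta_n,\qquad 1/n\le\delta_n$$

are negligible. So is $\lambda_*\sqrt N$, by Condition 3 and $J\le1+\log N$. Since $n^{-1/2}=h^{1/2}N^{-1/2}$, it follows that $J^{k_0}R_w=o_p(a_n)$.

Every subsequence has a further subsequence along which these countably many convergences in probability hold almost surely. Along it, Proposition 2.1 applies conditionally on the design. By bounded convergence of the conditional probabilities,

$$\mathbf a^T\{\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta)-\mathbf B_n\}=\sum_iw_i(y_i^*-m_i)=\sum_iw_i\psi_*(\epsilon_i)+o_p(a_n).$$

By (A.13), we may replace $\mathbf w$ by $\mathbf w^0$. This is (2.4). □

**Proof of Theorem 2.1.** Let $\mathbf W=\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta)-\mathbf B_n$. Lemma A.1 holds for every sequence of unit vectors, so $\mathbf a^T\mathbf W=O_p(a_n)$ uniformly in $\mathbf a$. Draw $\mathbf a$ uniformly from $\{\pm(2d)^{-1/2}\}^{2d}$, independently of the data. The Paley–Zygmund inequality gives

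$$\mathrm P\{(\mathbf a^T\mathbf W)^2\ge\|\mathbf W\|^2/(4d)\mid\mathbf W\}\ge1/12 .$$

Hence $\|\mathbf W\|=O_p(\sqrt d\,a_n)$.

Let $\mathbf R(u)=\mathbf g(u)-\mathbf g(u_0)-\mathbf g'(u_0)(u-u_0)$. On the window, $\|\mathbf R(u)\|\le Ch^2\{\|\mathbf g''(u_0)\|+\sqrt d\}$. Since $\mathbf B_n$ is the weighted least squares coefficient of $\mathbf x_i^T\mathbf R(u_i)$ on $\mathbf z_i$,

$$\lambda_{\min}(\hat{\mathbf G})\|\mathbf B_n\|^2\le n^{-1}\sum_iK_i\{\mathbf x_i^T\mathbf R(u_i)\}^2 .$$

Markov's inequality completes the proof. □

**Proof of Theorem 2.2.** Expansion (2.4) is in Lemma A.1. By (A.13), $\max_i|w_i^0|/\|\mathbf w^0\|=o_p(1)$. The Lindeberg theorem, applied conditionally on the design, gives (2.5).

For the bias, suppose only that $\|\mathbf R(u)\|=O(h^2)$ uniformly on the window. We have $\mathbf a^T\mathbf B_n=\sum w_i\mathbf x_i^T\mathbf R(u_i)$. By Cauchy–Schwarz and (A.13), replacing $\mathbf w$ by $\mathbf w^0$ changes this sum by $o_p(h^2)$. The new sum has variance $O(h^4/N)$. Evaluating its mean by Condition 4 gives

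$$\mathbf a^T\mathbf B_n=\mathbf a^T\int K(\tau)\,(1,\tau/\mu_2)^T\otimes\mathbf R(u_0+h\tau)\,d\tau+o_p(h^2).\tag{A.14}$$

Under the additional assumptions of the theorem, $\mathbf R(u_0+h\tau)=\frac12h^2\tau^2\mathbf g''(u_0)+o(h^2)$ in norm, uniformly for $|\tau|\le1$. The last assertion follows because $\mu_3=0$. □

**Proof of Theorem 3.1.** Part (a) follows from (2.5) and (A.14), with $\mathbf a$ the first coordinate vector.

For (b), pass to a subsequence on which $p:=d-1\ge\kappa N$ for some $\kappa>0$. We use the chi-square method with random signs, as in [14]. The signs slightly inflate the apparent error variance near $u_0$. For skewed errors this partly hides a change of the intercept.

*Step 1: the likelihood ratio.* Write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle_F$ for the norm and inner product of $L^2(F)$. Let $\omega=f''/f=\psi^2-\psi'$. Then $|\omega(x)|\le C(1+x^2)$, and integration by parts gives $\mathrm E\psi\omega=\frac12\mathrm E\psi^3$. By a change of variable,

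$$\Big\|\frac{f''(\cdot-m)}f\Big\|_F^2=\int\omega^2(x+m)\frac{f^2(x+m)}{f(x)f(x+2m)}\,f(x)\,dx .$$

The fraction on the right is at most $e^{Cm^2}$, since $(\log f)''$ is bounded. The integral is thus at most $Ce^{Cm^2}$, and it tends to $\|\omega\|_F^2$ as $m\to0$ by dominated convergence. Together with pointwise convergence, this shows that $f''(\cdot-m)/f\to\omega$ in $L^2(F)$. Taylor's formula now gives

$$\ell_m:=\frac{f(\cdot-m)}f-1=m\psi+m^2(\omega/2+\varrho_m),\tag{A.15}$$

where $\|\varrho_m\|_F\le Ce^{Cm^2}$ and $\|\varrho_m\|_F\to0$ as $m\to0$.

*Step 2: the alternatives.* Let $k_1$ be smooth and supported in $[-1,1]$. Let $k_2$ be smooth, supported in $[-2,2]$ and equal to one on $[-1,1]$, with $0\le k_2\le1$. Fix $\eta>0$, and take $\alpha\ne0$ with sign opposite to that of $\mathrm E\psi^3$. For $\boldsymbol\xi\in\{\pm1\}^p$ and $\tau=(u-u_0)/h$, set

$$g_1(u)=\alpha N^{-1/2}k_1(\tau),\qquad g_{j+1}(u)=\xi_jp^{-1/2}s(\tau),\qquad s(\tau)=(2\eta|\alpha|)^{1/2}N^{-1/4}k_2(\tau).$$

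Then $|g_1''|\le C|\alpha|(nh^5)^{-1/2}$ and $|g_{j+1}'''|\le C|\alpha|^{1/2}(nh^5)^{-3/4}$. So all these functions lie in $\mathcal G_n$ if the fixed number $|\alpha|$ is small enough.

Let $\mathbb P_n$ be the law of the data at $\mathbf g=\mathbf 0$. Let $\mathbb Q_n$ be the uniform mixture of the laws over $\boldsymbol\xi$.

*Step 3: the second moment.* Let $\boldsymbol\xi,\boldsymbol\xi'$ be independent uniform sign vectors, and put $r=\boldsymbol\xi^T\boldsymbol\xi'/p$. Given the signs and $u$, the two regression means are $m=g_1(u)+s(\tau)\zeta$ and $m'=g_1(u)+s(\tau)\zeta'$. Here $(\zeta,\zeta')$ is a standard normal pair with correlation $r$. Therefore

$$\int\Big(\frac{d\mathbb Q_n}{d\mathbb P_n}\Big)^2d\mathbb P_n=\mathrm E_r\{1+\mathrm E_{u,\mathbf x}\langle\ell_m,\ell_{m'}\rangle_F\}^n\le\mathrm E_r\exp\{n\mathrm E_{u,\mathbf x}\langle\ell_m,\ell_{m'}\rangle_F\}.$$

Expand $\zeta\mapsto\ell_m$ in orthonormal Hermite polynomials, with coefficients $c_l(\tau)\in L^2(F)$. The exponent equals $N\int_{-2}^2\sum_{l\ge0}r^l\|c_l(\tau)\|_F^2\,d\tau$. Since $|m|\le CN^{-1/4}(1+|\zeta|)$, (A.15) and dominated convergence give, uniformly in $\tau$,

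$$\sqrt Nc_0=\alpha k_1\psi+\eta|\alpha|k_2^2\omega+o(1),\qquad c_1=s\psi+O(N^{-1/2}),\qquad\sum_{l\ge2}\|c_l\|_F^2=O(N^{-1}).$$

The exponent is thus at most

$$\int\|\alpha k_1\psi+\eta|\alpha|k_2^2\omega\|_F^2\,d\tau+o(1)+M_nr+Cr^2,$$

where $M_n$ is deterministic and $0\le M_n\le\{8\eta|\alpha|\mathcal I+o(1)\}\sqrt N$.

We have $\mathrm Ee^{2M_nr}\le e^{2M_n^2/p}$. Also $\mathrm Ee^{2Cr^2}\to1$, since $|r|\le1$ and $r\to0$ in probability. By Cauchy–Schwarz,

$$\limsup\,\log\int\Big(\frac{d\mathbb Q_n}{d\mathbb P_n}\Big)^2d\mathbb P_n\le\alpha^2\Big\{\mathcal I\int k_1^2-\eta|\mathrm E\psi^3|\int k_1+C_1\eta^2\Big\},\tag{A.16}$$

where $C_1=4\|\omega\|_F^2+64\mathcal I^2/\kappa$.

*Step 4: conclusion.* Suppose that $T_n$ has limiting variance $v$. Convergence along every sequence in $\mathcal G_n$ implies uniform convergence over $\mathcal G_n$. Hence $\sqrt NT_n$ tends in law to $N(0,v)$ under $\mathbb P_n$, and to $N(\alpha\int Kk_1,v)$ under $\mathbb Q_n$. For bounded continuous $\Phi$,

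$$\{\mathrm E_{\mathbb Q_n}\Phi(\sqrt NT_n)\}^2\le\mathrm E_{\mathbb P_n}\Phi^2(\sqrt NT_n)\int(d\mathbb Q_n/d\mathbb P_n)^2\,d\mathbb P_n .$$

Let $n\to\infty$, and then let $\Phi$ increase to the likelihood ratio of the two normal limits. This shows that the left side of (A.16) is at least $\alpha^2(\int Kk_1)^2/v$. Cancel $\alpha^2$ and let $k_1\to K$ in $L^2[-1,1]$, to get

$$\nu_0^2/v\le\mathcal I\nu_0-\eta|\mathrm E\psi^3|+C_1\eta^2 .$$

For small $\eta$, the right side is less than $\mathcal I\nu_0$. □

**Proof of Theorem 3.2.** Rescale so that $\|\mathbf w\|=1$.

(a) In Proposition 2.1, $b_i=0$ and $\lambda_*=0$. Also $n-n_0\le d/\lambda\le n\sqrt\delta$ and $\sum_{i\notin\mathcal A}w_i^2\le L_n/\lambda\le\sqrt\delta$. The weights sum to the first entry of $\mathbf a$, which is zero. Hence $R_w\le\{(n-n_0)/n_0\}^{1/2}$, which is negligible. Therefore

$$T-\mathbf a^T\boldsymbol\theta=\sum_iw_i\psi_*(\epsilon_i)+o_p(1).$$

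Since $\mathbf P\mathbf w=\mathbf w$, we have $w_i^2\le P_{ii}$ and $\sum w_i^4\le L_n\to0$. The Lindeberg theorem gives (3.1).

(b) We add a second score, in the manner of Bhattacharyya [3], to the van Trees argument [11].

*Step 1: a test function.* If $x-\psi_*(x)$ is almost everywhere constant on a component of $\{f>0\}$, then $\log f$ is quadratic there. By continuity of $f$, that component has no finite endpoint, and so $F$ is normal.

Since $F$ is not normal, some $\phi\in C_c^\infty(\{f>0\})$ has $\kappa:=-\int\{x-\psi_*(x)\}\phi'(x)\,dx\ne0$. Define

$$\zeta=\phi/f-\int\phi,\qquad\omega=-(\zeta f)'/f=-\phi'/f-\psi\int\phi .$$

Both functions lie in $L^2(F)$ and have mean zero. Since $\mathrm E\epsilon\psi(\epsilon)=1$, we have $\mathrm E\{\epsilon-\psi_*(\epsilon)\}\omega(\epsilon)=\kappa$.

*Step 2: two scores.* Let $\mathcal V$ be the range of $\mathbf P$. Give $\mathbf m=\mathbf X\boldsymbol\theta$ the prior $N(\mathbf 0,s^2\mathbf P)$, where $s\ge1$. Let $\pi$ be the joint density of $(\boldsymbol\epsilon,\mathbf m)$ on $\mathbb R^n\times\mathcal V$. For $\mathbf v\in\mathcal V$, bounded measurable $\Phi$ and integrable $G$, the integral

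$$\int\Phi(\mathbf m+\boldsymbol\epsilon)\,G(\boldsymbol\epsilon+t\mathbf v,\mathbf m-t\mathbf v)\,d\boldsymbol\epsilon\,d\mathbf m$$

does not depend on $t$. Take first $G=\pi$ and $\mathbf v=\mathbf w$. Then take $G=\zeta(\epsilon_j)\pi$, with $\mathbf v$ the $j$th column of $\mathbf P$. These functions $G$ have integrable weak derivatives, so we may differentiate in $L^1$ at $t=0$. It follows that

$$W_0=\sum_iw_i\{\psi(\epsilon_i)-m_i/s^2\},$$

$$W_1=\sum_jw_j\Big\{P_{jj}\omega(\epsilon_j)+\zeta(\epsilon_j)\sum_{i\ne j}P_{ij}\psi(\epsilon_i)-\zeta(\epsilon_j)m_j/s^2\Big\}$$

have conditional mean zero given $\mathbf y$. Put $\mathcal I_s=\mathcal I+s^{-2}$. Independence and (A.1) give

$$\mathrm EW_0^2=\mathcal I_s,\qquad\mathrm EW_0W_1=L_n\mathrm E\psi\omega,\qquad\mathrm EW_1^2\le C_FL_n .$$

*Step 3: the risk.* We may assume that $T$ has finite maximal risk. Let $X=T-\mathbf a^T\boldsymbol\theta$ and $Y=\mathbf w^T\boldsymbol\epsilon$. The difference $X-Y=T-\mathbf w^T\mathbf y$ is a function of $\mathbf y$. Hence $\mathrm EXW_0=\mathrm EYW_0=1$ and $\mathrm EXW_1=\mathrm EYW_1=L_n\mathrm E\epsilon\omega$. By Cauchy–Schwarz with $W_1$,

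$$\mathrm EX^2=\frac1{\mathcal I_s}+\mathrm E\Big(X-\frac{W_0}{\mathcal I_s}\Big)^2\ge\frac1{\mathcal I_s}+\frac{L_n}{C_F}\{\mathrm E(\epsilon-\psi/\mathcal I_s)\omega\}^2 .$$

Letting $s\to\infty$ proves (3.2) with $c_F=\kappa^2/C_F$.

*Step 4: convergence in law.* Suppose that (3.1) holds. Let $T_M$ be the point of $[\mathbf w^T\mathbf y-M,\mathbf w^T\mathbf y+M]$ nearest to $T$, and put $X_M=T_M-\mathbf a^T\boldsymbol\theta$. Then

$$|X_M|\le|Y|+M,\qquad X_M^2\le X^2+Y^21\{|X-Y|>M\}.$$

The variables $Y^2$ are uniformly integrable. To see this, split each $\epsilon_i$ into a bounded centered part, whose weighted sum has bounded fourth moment, and a centered part of small variance. Thus $X_M^2$ is uniformly integrable for fixed $M$. Along every sequence $\boldsymbol\theta$, we therefore have

$$\limsup\mathrm EX_M^2\le1/\mathcal I+\limsup\mathrm EY^21\{|X-Y|>M\}.$$

By (3.1), $\limsup\mathrm P(|X-Y|>M)\le C/M^2$. So the last term tends to zero as $M\to\infty$, uniformly over the sequences $\boldsymbol\theta$. Applying (3.2) to $T_M$ and letting $M\to\infty$ gives $L_n\to0$. □

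## References

[1] D. Bean, P.J. Bickel, N. El Karoui, B. Yu, Optimal M-estimation in high-dimensional regression, Proc. Natl. Acad. Sci. USA 110 (2013) 14563–14568.

[2] R. Beran, Asymptotically efficient adaptive rank estimates in location models, Ann. Statist. 2 (1974) 63–74.

[3] A. Bhattacharyya, On some analogues of the amount of information and their use in statistical estimation, Sankhyā 8 (1946) 1–14.

[4] P.J. Bickel, On adaptive estimation, Ann. Statist. 10 (1982) 647–671.

[5] Y. Chen, Q. Wang, W. Yao, Adaptive estimation for varying coefficient models, J. Multivariate Anal. 137 (2015) 17–31.

[6] D.D. Cox, A penalty method for nonparametric estimation of the logarithmic derivative of a density function, Ann. Inst. Statist. Math. 37 (1985) 271–288.

[7] D. Donoho, A. Montanari, High dimensional robust M-estimation: asymptotic variance via approximate message passing, Probab. Theory Related Fields 166 (2016) 935–969.

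[8] J. Fan, W. Zhang, Statistical estimation in varying coefficient models, Ann. Statist. 27 (1999) 1491–1518.

[9] O.Y. Feng, Y.-C. Kao, M. Xu, R.J. Samworth, Optimal convex M-estimation via score matching, arXiv:2403.16688.

[10] G. Gabetta, G. Toscani, B. Wennberg, Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation, J. Stat. Phys. 81 (1995) 901–934.

[11] R.D. Gill, B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995) 59–79.

[12] T.J. Hastie, R.J. Tibshirani, Varying-coefficient models, J. R. Stat. Soc. Ser. B 55 (1993) 757–796.

[13] K.S. Im, P. Schmidt, More efficient estimation under non-normality when higher moments do not depend on the regressors, using residual augmented least squares, J. Econometrics 144 (2008) 219–233.

[14] Yu.I. Ingster, A.B. Tsybakov, N. Verzelen, Detection boundary in sparse regression, Electron. J. Stat. 4 (2010) 1476–1526.

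[15] O.B. Linton, Z. Xiao, A nonparametric regression estimator that adapts to error distribution of unknown form, Econometric Theory 23 (2007) 371–413.

[16] E. Mammen, Asymptotics with increasing dimension for robust regression with applications to the bootstrap, Ann. Statist. 17 (1989) 382–400.

[17] E. Mammen, Empirical process of residuals for high-dimensional linear models, Ann. Statist. 24 (1996) 307–335.

[18] W.K. Newey, Adaptive estimation of regression models via moment restrictions, J. Econometrics 38 (1988) 301–339.

[19] R.I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, Probab. Theory Related Fields 166 (2016) 1175–1194. Theorem numbering follows arXiv:1312.2903.

[20] S. Portnoy, Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation, Ann. Statist. 13 (1985) 1403–1417.

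[21] J.M. Steele, An Efron–Stein inequality for nonsymmetric statistics, Ann. Statist. 14 (1986) 753–758.

[22] C.J. Stone, Adaptive maximum likelihood estimators of a location parameter, Ann. Statist. 3 (1975) 267–284.

[23] E.H. Young, R.D. Shah, R.J. Samworth, Outrigger local polynomial regression, arXiv:2603.11282 (2026).
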